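# Short Lotteries for Approximate Individual Fairness under Overlapping Upper Quotas in Bipartite Matching

Claude

*Autonomous unpublished manuscript*

A lottery over matchings can be fair to individuals in expectation while every outcome respects group quotas. We ask how many matchings such a lottery needs. Suppose that each item is matched at most once and belongs to at most $\Delta$ groups, and that platforms impose arbitrary upper quotas on groups. We show that every lottery can be replaced, in deterministic polynomial time, by a uniform lottery over $\epsilon^{-O(1)}\log^4(2\Delta)$ matchings. These matchings satisfy all upper quotas exactly. Every item's probability of receiving one of its top $k$ choices changes by at most $\epsilon$, for every $k$, and a $1-\epsilon$ fraction of the expected size is kept. The bound does not depend on the number of items, platforms or groups, or on the quotas.

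The result follows from a stronger one. Any sequence of lotteries that is known in advance can be replaced by one matching per day, with a $1-\epsilon$ guarantee and a bounded additive loss in every interval of days. We also show that a logarithmic dependence on $\Delta$ is necessary, and that exact lower quotas can force the number of matchings to grow with the market.

## 1 Introduction

Panda, Louis and Nimbhorkar [PLN24] combine two kinds of fairness in the assignment of items to platforms. Each platform caps the number of items that it accepts from each of several overlapping groups. Each item is promised a certain probability of receiving one of its top choices. A solution is a lottery that keeps these promises and whose outcomes all obey the caps.

A promise about a probability becomes tangible in two ways. The list of possible outcomes can be published, so that everyone can count their own chances. Alternatively, if the assignment is repeated, the outcomes can be used in rotation, so that everyone actually receives their share. Both require the list to be short. The main algorithm of [PLN24] may output one matching per edge, and it outputs thousands in the experiments reported there.

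For disjoint groups, integrality of network flows gives $O(1/\epsilon)$ matchings with error $\epsilon$. For overlapping groups that argument is unavailable. The general substitute is to sample $O(\epsilon^{-2}\log n)$ matchings, where $n$ is the number of items. No method that only selects outcomes of the given lottery can avoid the factor $\log n$, because a short list may miss some item altogether (see Section 6).

*Our goal is to decide whether the number of matchings needed for individual fairness must grow with the market when groups overlap.* For upper quotas, and up to an error $\epsilon$, we show that it need not.

### 1.1 An overview of our results and techniques

We build new matchings by splicing the given ones together. A long list is halved repeatedly, and each step merges two matchings into one. The conflicts between two matchings form a bipartite graph of bounded degree. We must choose an independent set in each of these graphs so that every participant keeps almost half of what it held in the whole list.

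Choosing a random side of each graph is right on average, but it fails for a few participants. The graphs may be expanders, so they cannot be cut into small pieces to which the local lemma would apply.

We instead minimize the largest eigenvalue of a matrix indexed by the participants. Its diagonal measures how far each participant is from a fair integral share, and its other entries penalize conflicts. At a minimum, the first-order conditions force the conflict penalties of a participant to be spread over many of the graphs. We then perturb each graph by its own vector from the eigenspace near the top of the spectrum. Such vectors, divided by the top eigenvector, vary slowly across conflicts. There are many more of these perturbations than there are eigenvectors to control, so one of them lowers the eigenvalue unless it is already small. No union bound over participants is taken.

## 2 Related Work

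Matchings under overlapping upper quotas were studied in [SLNN21], and [PLN24] added probabilistic individual fairness. Related lotteries over rankings appear in [GMDL23]. Budish, Che, Kojima and Milgrom [BCKM13] decompose fractional assignments exactly when the constraints form two laminar families. These works concern finding a fair matching or lottery. Our results apply to a lottery found by any method.

The sampling bound goes back to Althöfer [Alt94] and Lipton and Young [LY94]; see [TG26] for a recent use. Flanigan, Kehne and Procaccia [FKP21] round sortition lotteries to uniform ones for the sake of transparency. Their errors depend on the panel size or on the number of distinct feature vectors. Schedules that stay close to prescribed shares originate in the chairman assignment problem [Tij80].

The closest result to our main lemma is due to Balasubramanian, Kalyanasundaram and Velauthapillai [BKV26, Lemma 1]. They consider disjoint even cycles with $N$ vertices in total, where each color occurs at most once per cycle. They find an independent set with half of each color up to an additive $O(\log N)$, and they use it in a halving procedure. Our lemma allows arbitrary bipartite graphs of bounded degree and removes the dependence on $N$, at the price of a small multiplicative loss. Rounding by repeated halving is classical [LSV86].

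Three devices in our analysis come from the Komlós algorithm of Guo, Fang and Lu [GFL26]. They are the use of a top eigenvalue as a potential, the elimination of nearby eigenvectors by linear constraints, and a rank-one term that creates a spectral gap. Our count of perturbations is similar in spirit to index estimates for harmonic maps into spheres [KS24].

## 3 Preliminaries

**Our problem:** We follow the model of [PLN24]. A bipartite graph $G=(A\cup P,E)$ joins $n$ items to platforms. The groups are subsets $A_h\subseteq A$, and each item lies in at most $\Delta\ge1$ of them. A *matching* is a set of edges that contains each item at most once. Each item $a$ ranks its neighbors, and $R_{a,k}$ is the set of its top $k$ platforms. A *lottery* is a distribution given explicitly by its support and probabilities.

**Definition 3.1 (Group fairness).** A matching is *group-fair* if it assigns at most $u_{p,h}$ items of $A_h$ to $p$, for all $p$ and $h$. It is *strong group-fair* if it also assigns at least $l_{p,h}$ such items. All quotas are nonnegative integers. A platform capacity can be expressed as a quota on the group $A$.

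**Definition 3.2 (Individual probabilities).** For a lottery $\mathcal D$, let $\mathcal D[a,k]$ be the probability that $a$ is matched to a platform in $R_{a,k}$. Two lotteries are *$\epsilon$-close* if these probabilities differ by at most $\epsilon$ for all $a$ and $k$.

Probabilistic individual fairness consists of bounds $L_{a,k}\le \mathcal D[a,k]\le U_{a,k}$. A lottery that is $\epsilon$-close to an individually fair one satisfies all of these bounds up to $\epsilon$.

**Objective:** Given a lottery over group-fair matchings, find a short list of group-fair matchings whose uniform distribution is $\epsilon$-close to it and has almost the same expected size.

### 3.1 Results

#### 3.1.1 Algorithmic results

**Theorem 3.3 (Informal version of Theorem 5.1).** Every lottery over group-fair matchings is $\epsilon$-close to a uniform lottery over $\epsilon^{-O(1)}\log^4(2\Delta)$ group-fair matchings that keeps a $1-\epsilon$ fraction of the expected size. The new lottery can be computed from the old one in deterministic polynomial time.

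The existence statement applies in particular to an optimal individually fair lottery, although finding that lottery is NP-hard (see [PLN24]).

Our main theorem allows a different lottery on each day. It protects arbitrary *claims*, which are counts such as the number of days on which an item gets a top choice, or the number of seats that a group gets at a platform.

**Theorem 3.4 (Informal version of Theorem 4.1).** Let a lottery over group-fair matchings be given in advance for each of $K$ days. Suppose that on each day every edge counts toward at most $r$ claims. One can choose a group-fair matching for each day so that, in every interval of days, every claim receives at least $1-\epsilon$ times its expected count, minus $\epsilon^{-O(1)}\log^4(2\Delta r)$ times its largest possible one-day count.

#### 3.1.2 Lower bounds

**Theorem 3.5.** The following hold even for a single platform.

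1. Let $0<\epsilon\le 1/30$ and $\Delta\ge\epsilon^{-2}$. There is a lottery over group-fair matchings such that every $\epsilon$-close lottery over group-fair matchings has support $\Omega\big(\log\Delta/(\epsilon^2\log(1/\epsilon))\big)$.
2. Let $\epsilon<1/2$ and $\Delta=3$. For arbitrarily large $n$, there is a lottery over strong group-fair matchings such that every $\epsilon$-close lottery over strong group-fair matchings has support at least $\log_2 n-O(1)$.

| Quotas kept exactly | Matchings that suffice | Matchings that can be necessary |
|---|---|---|
| Upper, by sampling | $O(\epsilon^{-2}\log n)$ | |
| Upper, this paper | $\epsilon^{-O(1)}\log^4(2\Delta)$ | $\Omega\big(\log\Delta/(\epsilon^{2}\log(1/\epsilon))\big)$ |
| Upper and lower | $O(\epsilon^{-2}\log n)$, by sampling | $\log_2n-O(1)$ |

*Table 1: Support of an $\epsilon$-close lottery. The lower bounds hold in the ranges of Theorem 3.5.*

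### 3.2 Extension to graph multicoloring

Let $\chi_f(H)$ be the fractional chromatic number of a graph $H$. Let $\mathrm{ch}_j(H)$ be the least list size that always allows $j$ colors to be chosen from the list of each vertex, with disjoint choices at adjacent vertices. Alon, Tuza and Voigt [ATV97] proved that $\inf_j \mathrm{ch}_j(H)/j=\chi_f(H)$ for each graph. Our main theorem gives a rate of convergence that does not depend on the number of vertices.

**Corollary 3.6.** For $\epsilon\in(0,1/2]$ there is $j_0=\epsilon^{-O(1)}\log^4(2\Delta)$ such that $\mathrm{ch}_j(H)\le(1+\epsilon)\,j\,\chi_f(H)$ for every $j\ge j_0$ and every graph $H$ of maximum degree at most $\Delta$.

## 4 Tracking a Sequence of Lotteries

A *quota system* on a finite set $E$ is a family of subsets with integer upper quotas. A set is *feasible* if it exceeds no quota. Group-fair matchings are the feasible sets of a quota system in which each element lies in at most $\Delta+1$ subsets.

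Fix lotteries $\mathcal D_1,\dots,\mathcal D_K$ over feasible sets. A *claim* $S$ is a sequence $S_1,\dots,S_K\subseteq E$ together with a positive integer *cap* $U_S$, such that $|M\cap S_\tau|\le U_S$ for every day $\tau$ and every $M$ in the support of $\mathcal D_\tau$.

**Theorem 4.1 (Formal version of Theorem 3.4).** For $\epsilon\in(0,1/2]$ and integers $\Delta,r\ge1$, there is
$$C=O\big(\epsilon^{-24}\log^4(\Delta r/\epsilon)\big)$$
with the following property. Suppose that each element lies in at most $\Delta$ quota sets and, on each day $\tau$, in $S_\tau$ for at most $r$ claims $S$. Then a deterministic polynomial-time algorithm finds feasible sets $M_1,\dots,M_K$ such that, for every claim $S$, we have $|M_\tau\cap S_\tau|\le U_S$ on every day, and
$$\sum_{\tau\in I}|M_\tau\cap S_\tau|\ \ge\ (1-\epsilon)\sum_{\tau\in I}\mathbb E_{M\sim\mathcal D_\tau}|M\cap S_\tau|-C\,U_S$$
for every interval $I\subseteq[K]$.

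### 4.1 Model formulation

One halving step will be an instance of the following lemma.

**Lemma 4.2 (Fair independent set).** For $\gamma\in(0,1/2]$ and $D\ge2$, there is an integer $B=O(\gamma^{-24}\log^4(D/\gamma))$ with the following property. Let $\Gamma$ be a disjoint union of bipartite graphs $\Gamma_1,\dots,\Gamma_L$ of maximum degree at most $D$. Suppose that its vertices are partitioned into *bundles* of size $B$, each with at most one vertex in each $\Gamma_\ell$. Then an independent set with at least $(1/2-\gamma)B$ vertices of every bundle can be found in deterministic polynomial time.

We call the vertices of $\Gamma$ *tokens*, its edges *links*, and the indices $\ell$ *slots*. We may assume that no slot is empty. Let $N\geq1$ be the number of bundles. A token $t$ has a slot $\ell(t)$, a bundle $i(t)$ and a side $\sigma_t\in\{\pm1\}$. The two ends of a link have the same slot, opposite sides and different bundles.

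Put $b=\gamma^2/9$ and $\eta=c\,b^3$, where $c>0$ is a sufficiently small absolute constant. Choose $B=O(\gamma^{-24}\log^4(D/\gamma))$ such that $B\ge(R/\eta)^4$, where $R=\ln(DB^3)$. Set
$$\rho=R^2/\eta,\qquad \delta=\eta/R,\qquad \kappa=\eta/\rho^2 .$$
These choices give
$$\rho\delta=R\ge1,\qquad e^{-\rho\delta}=\frac1{DB^3},\qquad \rho\delta^2=\rho^2\kappa=\eta,\qquad \max\Big\{\delta,\ \kappa,\ \frac1\rho,\ \frac{\rho^2}{B},\ \frac1{\kappa B}\Big\}\le\eta. \tag{1}$$

A *state* is a vector $y$ with a coordinate $y_t\in[-1,1]$ for each token. For a bundle $i$ and a link $e=\{t,t'\}$, define
$$m_i=\frac1B\sum_{t\in i}y_t,\qquad q_i=\frac1B\sum_{t\in i}(1-y_t^2),\qquad s_i=m_i^2+q_i^2,$$
$$z_e=y_t+y_{t'},\qquad w_e=\exp\big(\rho(z_e-2\delta)\big).$$
Let $T(y)$ be the symmetric $N\times N$ matrix whose $(i,j)$ entry is the total weight $w_e$ of the links between bundles $i$ and $j$. With $J$ the all-ones matrix, put
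$$W(y)=\operatorname{diag}(s_1,\dots,s_N)+T(y)+\frac{J}{\rho N},\qquad \Lambda(y)=\lambda_{\max}(W(y)).$$

**Observation 4.3.** We have $\Lambda(0)\le2$. If $\Lambda(y)\le5b$, then $\{t:y_t>1/2\}$ is an independent set as required by Lemma 4.2.

*Proof.* Each row of $W(0)$ has sum at most $1+DBe^{-2\rho\delta}+1/\rho\le2$.

Every entry of a nonnegative symmetric matrix is at most its top eigenvalue. If $\Lambda(y)\le5b<1$, every link therefore has $z_e<2\delta\le1$, so the set is independent. We also have $s_i\le5b$ for all $i$. On $[-1,1]$,
$$\mathbf 1[y_t>1/2]\ \ge\ \frac{1+y_t}2-(1-y_t^2).$$
Hence the set contains a fraction of bundle $i$ that is at least
$$\tfrac12-\tfrac12|m_i|-q_i\ \ge\ \tfrac12-\tfrac12\sqrt{5s_i}\ \ge\ \tfrac12-\gamma. \qquad\square$$

### 4.2 Algorithm

The algorithm lowers $\Lambda$ by two kinds of moves. The first decreases a single coordinate. The second uses a vector $g$ indexed by tokens and moves to the state $y[g]$ defined by
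$$y[g]_t=y_t+\sigma_tg_t(1-y_t^2)-\tfrac12b^2g_t^2y_t. \tag{2}$$
This is again a state whenever $\|g\|_\infty\le1/2$. Averaged over the sign of $g$, the linear term drives coordinates toward $\pm1$. The small quadratic term drives the means $m_i$ toward zero.

**Algorithm 1: Fair-Independent-Set**

1. Set $y\leftarrow0$. Fix a sufficiently small inverse-polynomial step length $\theta_0$.
2. While $\Lambda(y)>5b$:
   - Let $g$ be a unit eigenvector for the least eigenvalue of the Hessian of $g\mapsto\Lambda(y[g])$ at $0$.
   - Consider $y[\theta_0 g]$, $y[-\theta_0 g]$, and all states obtained by decreasing one coordinate of $y$ by $\theta_0$.
   - Move to the one with the smallest value of $\Lambda$.
3. Return $\{t:y_t>1/2\}$.

### 4.3 Proof of Lemma 4.2

Fix a state with $5b<\Lambda\le2$. All entries of $W$ are positive, so $\Lambda$ is simple and has a positive unit eigenvector $v$. Write $v_t$ for $v_{i(t)}$. The eigenvalue equation and $\sum_jv_j\ge1$ give
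$$v_i\ge\frac1{2\rho N}. \tag{3}$$

Define the *load* of a token by
$$\phi_t=\sum_{e=\{t,t'\}}w_e\,\frac{v_{t'}}{v_t}.$$
The eigenvalue equation also gives $\phi_t\le\Lambda\le2$. For $t$ in bundle $i$,
$$\frac{\partial\Lambda}{\partial y_t}=v_t^2\Big(\frac{\partial s_i}{\partial y_t}+2\rho\phi_t\Big),\qquad \Big|\frac{\partial s_i}{\partial y_t}\Big|=\frac{|2m_i-4q_iy_t|}{B}\le\frac6B. \tag{4}$$

Call the state *settled* if $\phi_t\le4/(\rho B)$ for every token with $y_t\ge-1+1/(\rho B)$. If it is not settled, then by (4) some coordinate has room to decrease and has derivative at least $2v_t^2/B$. The next lemma handles settled states.

**Lemma 4.4.** If $y$ is settled and $5b<\Lambda(y)\le2$, then there is a vector $g$ with $\|g\|_2\le2\rho N$ and
$$\frac{d^2}{d\theta^2}\Lambda(y[\theta g])\Big|_{\theta=0}\le-\frac{b^3}{2L}.$$

*Proof.* Dots denote derivatives in $\theta$ at $0$, so that
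$$\dot y_t=\sigma_tg_t(1-y_t^2),\qquad \ddot y_t=-b^2g_t^2y_t.$$
All implied constants in this proof are absolute and do not depend on $c$.

**Step 1: the space of perturbations.** Let $F\subseteq\mathbb R^N$ be spanned by the eigenvectors of $W$ with eigenvalue at least $\Lambda-\kappa$. Let $f=\dim F$, and let $\Pi$ be the orthogonal projection onto $F$. Given $x=(x^1,\dots,x^L)\in F^L$, set
$$x_t=x^{\ell(t)}_{i(t)},\qquad g_t=x_t/v_t .$$
First derivatives are now linear forms in $x$, and second derivatives are quadratic forms in $x$.

The trace of a quadratic form on $F^L$ is its expectation when the $x^\ell$ are independent standard Gaussian vectors in $F$. Thus $\operatorname{tr}(x_tx_{t'})$ equals $\Pi_{i(t),i(t')}$ if $t$ and $t'$ have the same slot, and is zero otherwise. In particular, cross terms between distinct tokens of one bundle have trace zero.

We use two basic forms:
$$X=\frac1B\sum_tx_t^2,\qquad Y=\sum_{e=\{t,t'\}}w_ev_tv_{t'}(g_t-g_{t'})^2 .$$
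Distinct tokens have distinct pairs $(\ell(t),i(t))$. Hence
$$X\le\|x\|^2/B,\qquad \operatorname{tr}X=f. \tag{5}$$
Since $Wv=\Lambda v$, every $u\in\mathbb R^N$ satisfies
$$u^{\top}(\Lambda I-W)u=\sum_{i<j}W_{ij}v_iv_j\Big(\frac{u_i}{v_i}-\frac{u_j}{v_j}\Big)^2 .$$
Sum this identity over an orthonormal eigenbasis of $F$. Both ends of a link have the same slot, and $W_{ij}\ge T_{ij}$, so
$$\operatorname{tr}Y\le\kappa f. \tag{6}$$

Call a link *tight* if $z_e\ge\delta$, and *slack* otherwise. A tight link has $z_e\le3\delta$, because $w_e\le\Lambda\le2$. Both of its ends have $y_t\ge-1+\delta\ge-1+1/(\rho B)$, so their loads are at most $4/(\rho B)$. A slack link has $w_e\le1/(DB^3)$. Therefore
$$Z:=\sum_{e\text{ tight}}w_ev_tv_{t'}(g_t^2+g_{t'}^2)\le\frac4\rho X,\qquad \sum_{e\text{ slack}}w_e(x_t^2+x_{t'}^2)\le\frac X{B^2}. \tag{7}$$

**Step 2: the diagonal has negative curvature on average.** Differentiating $s_i$ twice gives
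$$\ddot s_i=\frac1B\sum_{t\in i}c_tg_t^2+2\dot m_i^2+2\dot q_i^2,\qquad c_t=-2b^2m_iy_t-4q_i(1-y_t^2)^2+4b^2q_iy_t^2 .$$
Here $|c_t|\le10$. By Jensen's inequality, the average of $c_t$ over bundle $i$ is at most
$$-2b^2m_i^2-4q_i^3+4b^2q_i\ \le\ -b^2s_i+(5b^2q_i-4q_i^3)\ \le\ -b^2s_i+3b^3. \tag{8}$$

The number $\operatorname{tr}(\Pi T)$ is the trace of the form $2\sum_ew_ex_tx_{t'}$. By (7), this form is at most $(4/\rho+B^{-2})X$. Also $\operatorname{tr}(\Pi W)\ge(\Lambda-\kappa)f$ and $\operatorname{tr}(\Pi J)\le N$. It follows that
$$\sum_i\Pi_{ii}s_i\ \ge\ \big(\Lambda-\kappa-5/\rho-B^{-2}\big)f\ \ge\ (5b-7\eta)f\ \ge\ 4bf .$$
Let $H=\frac1B\s_{}\!\sum_tc_tx_t^2$. The last inequality, (8) and (5) give
$$\operatorname{tr}H\le-b^3f,\qquad |H|\le10\|x\|^2/B. \tag{9}$$

Both $v_i\dot m_i$ and $v_i\dot q_i$ are combinations of the $x_t$ with $t\in i$, with coefficients at most $2/B$ in absolute value. Cross terms have trace zero, so
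$$\sum_iv_i^2\ddot s_i=H+P_1,\qquad P_1\succeq0,\qquad \operatorname{tr}P_1=O(f/B). \tag{10}$$

**Step 3: the links add little curvature.** We have
$$v^\top\ddot Tv=2\sum_ew_ev_tv_{t'}\big(\rho\ddot z_e+\rho^2\dot z_e^2\big).$$
The ends of a link have opposite sides, and $|y_t^2-y_{t'}^2|\le2|z_e|$. Hence
$$|\dot z_e|\le|g_t-g_{t'}|+2|g_{t'}||z_e|,\qquad |\ddot z_e|\le|g_t^2-g_{t'}^2|+g_{t'}^2|z_e| .$$

For a tight link, use $|z_e|\le3\delta$, $\rho\delta\ge1$, and
$$|g_t^2-g_{t'}^2|\le\delta(g_t^2+g_{t'}^2)+(g_t-g_{t'})^2/\delta.$$
These give
$$\rho\ddot z_e+\rho^2\dot z_e^2=O\big(\rho^2(g_t-g_{t'})^2+\rho^2\delta^2(g_t^2+g_{t'}^2)\big).$$
By (7), the tight links contribute $O(\rho^2Y+\rho\delta^2X)$ in total.

For a slack link, the same expression is $O(\rho^2(g_t^2+g_{t'}^2))$. Moreover,
$$v_tv_{t'}(g_t^2+g_{t'}^2)=v_tv_{t'}(g_t-g_{t'})^2+2x_tx_{t'}.$$
By (7), the slack links contribute $O(\rho^2Y+\rho^2X/B^2)$. Using (1), (5) and (6), we conclude that
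$$v^\top\ddot Tv\le P_2,\qquad P_2=O(1)\cdot(\rho^2Y+\eta X)\succeq0,\qquad \operatorname{tr}P_2=O(\eta f). \tag{11}$$

**Step 4: the first-order response is small.** We can write $(\dot Wv)_i=\sum_{t\in i}\alpha_t$, where
$$\alpha_t=v_t\dot y_t\Big(\frac{\partial s_i}{\partial y_t}+\rho\phi_t\Big)+\rho\sum_{e=\{t,t'\}\text{ tight}}w_ev_{t'}\dot y_{t'}+\rho\sum_{e=\{t,t'\}\text{ slack}}w_ev_{t'}\dot y_{t'} .$$
The form $\alpha_t$ depends only on $x^{\ell(t)}$. Therefore $\operatorname{tr}\|\dot Wv\|^2=\operatorname{tr}\sum_t\alpha_t^2$. We bound the sum of squares of each of the three terms.

- Every token satisfies $\rho\phi_t(1-y_t^2)\le4/B$. If $y_t\ge-1+1/(\rho B)$, this holds because the state is settled. Otherwise it follows from $\phi_t\le2$ and $1-y_t^2\le2/(\rho B)$. So the first term has absolute value at most $10|x_t|/B$, and its squares sum to at most $100X/B$.
- The second term vanishes unless $t$ has a tight link, in which case $\phi_t\le4/(\rho B)$. By Cauchy–Schwarz, its square is at most
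$$\rho^2\phi_t\sum_{e=\{t,t'\}\text{ tight}}w_ev_tv_{t'}g_{t'}^2.$$
These squares sum to at most $4\rho Z/B\le16X/B$.
- The square of the third term is at most $\rho^2D(DB^3)^{-2}\sum_{t'\sim t}x_{t'}^2$. These squares sum to at most $\rho^2X/B^5\le X/B$.

Thus
$$P_3:=\frac2\kappa\|\dot Wv\|^2\succeq0,\qquad \operatorname{tr}P_3=O\Big(\frac f{\kappa B}\Big)=O(\eta f). \tag{12}$$

**Step 5: choosing the perturbation.** Let $v,u_2,\dots,u_N$ be an orthonormal eigenbasis of $W$, with eigenvalues $\Lambda,\lambda_2,\dots,\lambda_N$. The perturbation formula for a simple eigenvalue is
$$\ddot\Lambda=v^\top\ddot Wv+2\sum_{j\ge2}\frac{\langle u_j,\dot Wv\rangle^2}{\Lambda-\lambda_j}.$$
Let $V=\{x\in F^L:\Pi\dot Wv=0\}$, a subspace of codimension at most $f$. On $V$, only terms with $\Lambda-\lambda_j>\kappa$ remain. By (10)–(12),
$$\ddot\Lambda\le H+P_1+P_2+P_3\qquad\text{on }V.$$

Restriction to $V$ does not increase the trace of a positive semidefinite form. By (9), it increases the trace of $H$ by at most $10f/B$. The trace of $\ddot\Lambda$ on $V$ is therefore at most
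$$-b^3f+O(\eta f)\le-b^3f/2,$$
provided that $c$ is small enough. Since $\dim V\le Lf$, some unit vector $x\in V$ has $\ddot\Lambda\le-b^3/(2L)$. By (3) and (5), the corresponding $g$ has norm at most $2\rho N$. $\square$

*Proof of Lemma 4.2.* A minimizer of $\Lambda$ over the compact set of states has $\Lambda\le2$. Suppose that it had $\Lambda>5b$. If it were not settled, (4) would give a better state. If it were settled, Lemma 4.4 would give one along $g$ or $-g$. Hence $\Lambda\le5b$, and Observation 4.3 proves existence.

For the running time, "polynomial" refers to the number $NB$ of tokens, which bounds $L$, $\rho$ and $1/b$. As in [GFL26], the top eigenvalue is separated from the others by at least $1/(\rho N)$. Indeed, $W_0=W-J/(\rho N)$ has a nonnegative top eigenvector, which gives $\Lambda\ge\lambda_{\max}(W_0)+1/(\rho N)$. By interlacing, all other eigenvalues of $W$ are at most $\lambda_{\max}(W_0)$.

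Within distance $1/\rho$ of a state with $\Lambda\le2$, the first three derivatives of $W$ are polynomially bounded. By the gap, so are those of $\Lambda$.

At an unsettled state, (3) and (4) give a coordinate whose derivative is at least an inverse polynomial. At a settled state, Lemma 4.4 shows that the Hessian in Algorithm 1 has a negative eigenvalue of at least inverse-polynomial magnitude. By Taylor's theorem, for a small enough inverse-polynomial $\theta_0$, every iteration lowers $\Lambda$ by an inverse polynomial. The algorithm therefore stops after polynomially many iterations. These decreases survive inverse-polynomial errors in the eigenvalues, eigenvectors and coordinates, so polynomial precision suffices. $\square$

### 4.4 Proof of Theorem 4.1

On day $\tau$, add each set $S_\tau$ to the quota system with quota $U_S$. The support of $\mathcal D_\tau$ remains feasible, and each element now lies in at most $\Delta+r$ quota sets. Put $D=r(\Delta+r+1)$.

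At *level* $j$, every day has a list of $2^j$ feasible sets. For a claim $S$ and an interval $I$, let $n_j(S,I)$ be the sum of $|M\cap S_\tau|$ over all $\tau\in I$ and all $M$ in the list of day $\tau$.

**Lemma 4.5.** Let $B$ be given by Lemma 4.2 for $\gamma$ and $D$. From lists at level $j\ge1$, one can compute lists at level $j-1$ in polynomial time such that, for all $S$ and $I$,
$$n_{j-1}(S,I)\ge(1/2-\gamma)\,n_j(S,I)-2B\,U_S .$$

*Proof.* Split the list of each day into pairs $(M^+,M^-)$. Each pair is a slot, and slots are ordered by day.

Fix a slot. For each quota set $Q$, pair the elements of $M^+\cap Q$ with those of $M^-\cap Q$ until one side is exhausted. Also pair the two copies of each element of $M^+\cap M^-$. Call paired copies *partners*. Each copy has at most $\Delta+r+1$ partners. A selection of copies that contains no two partners uses at most $\max\{|M^+\cap Q|,|M^-\cap Q|\}$ elements of each $Q$. It is therefore a feasible set, with no element repeated.

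For each copy, create one token for each claim that contains it on that day. Link all tokens of a copy to all tokens of its partners. This gives a bipartite graph of maximum degree at most $D$ for each slot.

On each side of each slot, number the tokens of a claim $S$ by distinct integers in $[U_S]$. The tokens with a given claim, side and number form a sequence with at most one token per slot. Cut each sequence into consecutive bundles of size $B$, and delete the fewer than $B$ tokens left at its end.

Apply Lemma 4.2. In each slot, keep a copy if at least one of its tokens is in the independent set. No two partners are kept, so each slot yields one feasible set.

A claim $S$ has at most $2U_S$ sequences. In each of them, all but at most $2B$ of the tokens from days in $I$ belong to bundles lying entirely within $I$. At least a $1/2-\gamma$ fraction of each such bundle is kept. Hence
$$n_{j-1}(S,I)\ge(1/2-\gamma)\big(n_j(S,I)-4BU_S\big),$$
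which implies the lemma. $\square$

*Proof of Theorem 4.1.* Let $j^*$ be the least integer such that $2^{j^*}$ is at least the total size of all the supports. In the list of day $\tau$, put $\lfloor2^{j^*}\mathcal D_\tau(M)\rfloor$ copies of each set $M$, and fill the remaining places with empty sets. Then
$$2^{-j^*}n_{j^*}(S,I)\ge\sum_{\tau\in I}\mathbb E_{M\sim\mathcal D_\tau}|M\cap S_\tau|-U_S .$$

Apply Lemma 4.5 for $j=j^*,\dots,1$, with $\gamma_j=c_1\epsilon\,2^{-j/48}$. Here $c_1$ is an absolute constant chosen so that $2\sum_{j\geq1}\gamma_j\le\epsilon$. The bundle sizes satisfy
$$B_j=O\big(\epsilon^{-24}\,2^{j/2}\,(\log(D/\epsilon)+j)^4\big).$$
Dividing the inequality of Lemma 4.5 by $2^{j-1}$ and iterating gives
$$n_0(S,I)\ \ge\ 2^{-j^*}n_{j^*}(S,I)\prod_j(1-2\gamma_j)-4U_S\sum_j2^{-j}B_j .$$
The product is at least $1-\epsilon$, and the sum is $O(\epsilon^{-24}\log^4(D/\epsilon))$. At level $0$ each day has one set, and it respects the quotas and the caps. All lists have polynomial length. $\square$

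## 5 Short Lotteries

**Theorem 5.1 (Formal version of Theorem 3.3).** For $\epsilon\in(0,1/2]$, there is $K_0=\epsilon^{-O(1)}\log^4(2\Delta)$ with the following property. Given a lottery $\mathcal D$ over group-fair matchings and $K\ge K_0$, a deterministic algorithm finds group-fair matchings $M_1,\dots,M_K$ in time polynomial in the input size and $K$. For every interval $I\subseteq[K]$ with $|I|\ge K_0$:

1. The uniform lottery over $(M_\tau)_{\tau\in I}$ is $\epsilon$-close to $\mathcal D$.
2. Its expected size is at least $(1-\epsilon)\,\mathbb E_{M\sim\mathcal D}|M|$.
3. Each edge $e$ is used on at least $(1-\epsilon)\,|I|\Pr_{M\sim\mathcal D}[e\in M]-K_0$ days of $I$.
4. If $\mathcal D$ is supported on strong group-fair matchings, then for each $p$ and $h$, platform $p$ receives at least $(1-\epsilon)\,l_{p,h}$ items of $A_h$ on at least $(1-\epsilon)|I|$ days of $I$.

By part 3, an edge of probability $\pi>0$ never waits more than $O(K_0/\pi)$ days within the schedule, however small $\pi$ is.

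*Proof.* Put $\xi=\epsilon^2/4$. Let $M^*$ be a largest matching in the support of $\mathcal D$. We may assume that it is nonempty. Let $\mathcal D'$ return $M^*$ with probability $\xi$, and a sample from $\mathcal D$ otherwise. Its expected size is at least that of $\mathcal D$, and at least $\xi|M^*|$.

Add a dummy platform without quotas, ranked last by every item, and assign all unmatched items to it. In the situation of part 4, also mark $l_{p,h}$ edges from $A_h$ to $p$ with the label $(p,h)$ in each matching of the support. Treat copies of an edge with different sets of marks as different elements, all subject to the item and group quotas of that edge. Each element lies in at most $\Delta+1$ quota sets. The item quota prevents two copies of an edge from being used together.

Use $\mathcal D'$ on every day, with the following claims.

- For each item and each positive integer $i\le1/\xi$, take the shortest prefix of its ranking that has probability at least $i\xi$. Also take the shortest such suffix. The edges from the item to each of these sets form a claim with cap $1$.
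- All real edges form a claim with cap $|M^*|$.
- The copies of each real edge form a claim with cap $1$.
- In the situation of part 4, if $l_{p,h}>0$, the elements marked $(p,h)$ form a claim with cap $l_{p,h}$.

Each element lies in at most $2/\xi+\Delta+2$ claims. Apply Theorem 4.1 with accuracy $\xi$, let $C\ge1$ be its constant, and put $K_0=\lceil C/\xi^2\rceil$. Remove the marks and the dummy edges from the output.

For part 1, fix $a$ and $k$. Unless $\mathcal D'[a,k]<\xi$, the top $k$ platforms contain a chosen prefix of probability at least $\mathcal D'[a,k]-\xi$. In either case, the frequency in $I$ of a top-$k$ assignment is at least
$$\mathcal D'[a,k]-3\xi\ \ge\ \mathcal D[a,k]-4\xi.$$
The same argument for the complementary suffix bounds this frequency above by $\mathcal D[a,k]+4\xi$. Finally, $4\xi\le\epsilon$.

For part 2, the additive loss in average size is $C|M^*|/|I|\le\xi^2|M^*|$. This is at most $\xi$ times the expected size under $\mathcal D'$, so a $1-2\xi$ fraction is kept.

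Part 3 follows from the claims for single edges, since $(1-\xi)^2\ge1-\epsilon$.

For part 4, the number of chosen elements marked $(p,h)$ is at most $l_{p,h}$ on every day, and its average over $I$ is at least $(1-2\xi)l_{p,h}$. By Markov's inequality, it is below $(1-\epsilon)l_{p,h}$ on at most a $2\xi/\epsilon\le\epsilon$ fraction of the days. $\square$

*Proof of Corollary 3.6.* Take the vertices of $H$ as elements and its edges as quota sets with quota $1$. There is a lottery over independent sets that contains each vertex with probability at least $1/\chi_f(H)$.

Given lists of size $\lfloor(1+\epsilon)j\chi_f(H)\rfloor$, create one day for each color, and use this lottery on every day. Give each vertex a claim with cap $1$ that counts it on the days in its list. Its expected count is at least $(1+\epsilon)j-1$. Theorem 4.1 with accuracy $\epsilon/4$ gives it at least $(1+\epsilon/2)j-1-C$ colors from its list. This is at least $j$ once $j\ge2(C+1)/\epsilon$. $\square$

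## 6 Lower Bounds

We use the following theorem of Alon [Alo03]. Suppose that a real $N\times N$ matrix has unit diagonal and off-diagonal entries of absolute value at most $\alpha$, where $N^{-1/2}\le\alpha<1/2$. Then its rank is $\Omega\big(\log N/(\alpha^2\log(1/\alpha))\big)$.

*Proof of Theorem 3.5, part 1.* Let $d=\lfloor\log_2\Delta\rfloor$. The items are the pairs $(x,\beta)$ with $x\in\mathbb F_2^d\setminus\{0\}$ and $\beta\in\mathbb F_2$. There are two kinds of groups.

- Each pair $\{(x,0),(x,1)\}$ has upper quota $1$.
- For $x\ne x'$, each triple $\{(x,\beta),(x',\beta'),(x+x',\beta+\beta'+1)\}$ has upper quota $2$.

Every item lies in $2^d-1\le\Delta$ groups. For a uniformly random $\omega\in\mathbb F_2^d$, the set of items $(x,\langle x,\omega\rangle)$ is group-fair and contains each item with probability $1/2$.

Consider an $\epsilon$-close lottery with support size $K$. For a matching $M$, let $f_x(M)=(-1)^\beta$ if $(x,\beta)$ is matched, and let $f_x(M)=0$ if neither item of the pair is matched. Then
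$$\Pr[f_x=0]\le2\epsilon,\qquad |\mathbb Ef_x|\le2\epsilon.$$
For $x\ne x'$, the triple quotas force $f_xf_{x'}=f_{x+x'}$ whenever all three values are nonzero. Otherwise the two sides differ by at most $1$. Hence $|\mathbb Ef_xf_{x'}|\le8\epsilon$.

The Gram matrix of the functions $f_x$ has rank at most $K$. After normalizing its diagonal, its other entries are at most $10\epsilon$ in absolute value. Alon's theorem with $N=2^d-1$ and $\alpha=10\epsilon$ gives the bound. $\square$

*Proof of Theorem 3.5, part 2.* For each nonzero $x\in\mathbb F_2^d$, create a path of items that are alternately *positive* and *negative*. Each consecutive pair is a group with both quotas equal to $1$. Thus either all positive items of the path are matched or none is. Let $\zeta_x\in\{0,1\}$ indicate the first case.

For each $x$ of Hamming weight at least two, fix $x',x''$ of smaller weight with $x=x'+x''$. Create a new three-item path of the same kind. Form a group from its two ends and one positive item from each of the paths of $x$, $x'$ and $x''$. Give this group both quotas equal to $2$. It can be satisfied exactly when $\zeta_x+\zeta_{x'}+\zeta_{x''}$ is even. Make the paths just long enough that no item is used in two such groups. Then $\Delta=3$ and $n=O(2^d)$.

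The strong group-fair matchings correspond to the linear functions $\zeta_x=\langle x,\omega\rangle$. The uniform lottery over them matches each positive item of the path of $x$ with probability $1/2$. Any fewer than $d$ linear functions vanish together at some nonzero $x$, and the positive items of that path are then never matched. Hence the support has size at least $d\ge\log_2n-O(1)$. $\square$

The same example shows that selecting outcomes from the support of a lottery can require $\log_2 n-O(1)$ matchings, even when only the upper quotas are imposed.

## 7 Conclusion

Under upper quotas, the number of matchings needed to reproduce a lottery's individual guarantees up to $\epsilon$ is polynomial in $\log\Delta$ and $1/\epsilon$, whatever the size of the market. The same guarantees can be delivered deterministically in every sufficiently long interval of a schedule. Lower quotas can be met approximately on most days, but meeting them exactly on all days can bring back the factor $\log n$.

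Our algorithm starts from a lottery and does not improve the approximation factors for finding one. The exponents are not optimized, and those of $1/\epsilon$ are too large for practical use. It remains to close the gap between $\log\Delta$ and $\log^4\Delta$, and to determine the right dependence on $\epsilon$. Another question is how much of Theorem 4.1 survives when the lotteries are revealed one day at a time.
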